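# On the Tail of the Number of Pivot Steps of the Shadow Vertex Algorithm

Claude

*Autonomous unpublished manuscript*

**Introduction:** The simplex algorithm is fast on average and slow in the worst case. This paper determines how rare the slow runs are in Borgwardt's model, which concerns the linear programs

$$\max_{x\in X}v^Tx,\qquad X:=\{x\in\mathbb R^n\mid a_i^Tx\le 1,\ i=1,\dots,m\},\qquad m\ge n\ge2. \tag{1}$$

Here the $a_i$ are independent and have rotationally symmetric distributions on $\mathbb R^n\setminus\{0\}$.

Let $u,v$ be uniform on the unit sphere, independent of each other and of $X$. Phase II of the shadow vertex algorithm visits the vertices that are optimal for some nonzero objective in $\operatorname{cone}(u,v)$. Its number $s_{u,v}$ of pivot steps equals the number of these vertices, or is smaller by one. For a plane $H$ through the origin, fixed or independent of $X$, put

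$$S:=\text{number of vertices of }X\text{ that maximize some nonzero objective from }H. \tag{2}$$

Then $s_{u,v}\le S$ for $H=\operatorname{span}(u,v)$, and the law of $S$ does not depend on $H$.

Borgwardt (1982, 1987) proved that $\mathrm E(S)$ is polynomial, and Borgwardt (1999) obtained the bound $O(n^2m^{1/(n-1)})$. Shamir (1987) asked about the higher moments and the distribution of the number of steps. Küfer (1993) gave the first partial answer. For distributions in the unit ball, fixed $n$ and $m\to\infty$, he showed that the average $s(X):=\mathrm E(s_{u,v}\mid X)$ satisfies $\operatorname{Var}(s)/\mathrm E^2(s)\to0$. Bonnet et al. (2021) proved concentration of $S$ for the uniform distribution on the sphere when $m$ is at least exponential in $n$. The smoothed shadow bounds, from Spielman and Teng (2004) to Bach and Huiberts (2025), concern expectations. Markov's inequality turns them into tails of order $1/t$.

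We show that for $m\ge3n$, and for the uniform distribution on the sphere, the uniform distribution in the ball and the standard normal distribution,

$$\mathrm P(s_{u,v}\ge t)=\exp\big(-\Theta(\ln^3t)\big) \tag{3}$$

from a barely superpolynomial threshold in $m$ up to $t=e^{cn}$. The upper bound holds for all rotationally symmetric distributions and has a counterpart in the smoothed model. The lower bound rules out tails of the form $\exp(-(t/\mathrm{poly}(m))^c)$.

The exponent 3 has a simple explanation. A $k$-dimensional worst-case example produces about $2^k$ steps. It appears inside a random program when about $k^2$ coefficients happen to be right to about $k$ binary digits. The main work is to prove that no mechanism is substantially more likely.

## Main results:

The letters $c,C$ denote positive absolute constants whose values may change. We write $\psi_0(x):=x$ and $\psi_h(x):=\max\{1,\ln\psi_{h-1}(x)\}$ for the iterated logarithms. The least $h\ge1$ with $\psi_h(x)=1$ is denoted by $\log^*x$.

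**Theorem 1:**

*Let $a_1,\dots,a_m$ be independent and rotationally symmetric on $\mathbb R^n\setminus\{0\}$, where $m\ge n\ge2$.*

i) *For every integer $h\ge1$ and all $t\ge m^{Ch^4}$,*

$$\mathrm P(s_{u,v}\ge t)\le \mathrm P(S\ge t)\le\exp\Big(-\frac{c\ln^3t}{\psi_h(m)}\Big). \tag{4}$$

ii) *Suppose that $m\ge3n$ and that, with probability at least $1/2$, the $3n$ largest of the norms $\|a_i\|$ differ by a factor of at most 2. Then for $m\le t\le e^{cn}$,*

$$\mathrm P(s_{u,v}\ge t)\ge\exp(-C\ln^3t). \tag{5}$$

**Remarks on theorem 1:**

i) For $h=\log^*m$ the exponents in (4) and (5) agree up to a constant factor. For fixed $h$ the threshold is polynomial, and they differ by an $h$-fold iterated logarithm. We do not know whether this factor can be removed there. Our constants are large, and the theorem says nothing about fluctuations near the mean.

ii) A bound of the form (4) also holds for Küfer's variable, since Jensen's inequality gives $\mathrm P(s\ge2t)\le\mathrm E(S-t)_+/t$.

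iii) Integrating (4) gives, for $p\ge1$,

$$\mathrm E(S^p)^{1/p}\le m^{Ch^4}+\exp\big(C\sqrt{p\,\psi_h(m)}\big). \tag{6}$$

Indeed, once $t$ exceeds both terms on the right, the bound (4) is at most $t^{-2p}$.

**Corollary:**

*Let $m\ge3n$, and let the $a_i$ be uniform on the unit sphere, uniform in the unit ball, or standard normal.*

i) *For $m^{C(\log^*m)^4}\le t\le e^{cn}$,*

$$c\ln^3t\le-\ln\mathrm P(s_{u,v}\ge t)\le C\ln^3t. \tag{7}$$

ii) *For $C(\log^*m)^8\ln^2m\le p\le cn^2$,*

$$c\,p^{3/2}\le\ln\mathrm E(s_{u,v}^p)\le C\,p^{3/2}. \tag{8}$$

In all three cases $\|a_i\|$ lies in a fixed interval $[\varrho,2\varrho]$ except with probability exponentially small in $n$. So theorem 1 ii) applies when $m\le e^{cn}$, and (7) follows. The upper bound in (8) comes from (6). For the lower bound use $\mathrm E(s_{u,v}^p)\ge t^p\,\mathrm P(s_{u,v}\ge t)$, with $\ln t$ a small multiple of $\sqrt p$.

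The upper bound does not depend on rotational symmetry.

**Theorem 2:**

*Let $X=\{x\in\mathbb R^n\mid a_i^Tx\le b_i,\ i\le m\}$, $m\ge n\ge2$, and fix the plane $H$. Let the vectors $(a_i,b_i)$ be independent and normal, with means of norm at most 1 and covariance $\sigma^2I$, $0<\sigma\le1$. Alternatively, assume this for the $a_i$ and let all $b_i=1$. Then for $h\ge1$ and $t\ge(m/\sigma)^{Ch^4}$,*

$$\mathrm P(S\ge t)\le\exp\Big(-\frac{c\ln^3t}{\psi_h(m/\sigma)}\Big). \tag{9}$$

**Remark on theorem 2:**

The power 3 cannot be increased, because zero means and $b_i=1$ give the normal case of the corollary.

Several ingredients have predecessors. That large multipliers together with large slacks force progress along the shadow is used by Bach and Huiberts (2025) and Bach et al. (2025). Our lower bound embeds a parametric program of the kind found by Murty (1980) and Goldfarb (1983), in a form based on the tent map approximation of a parabola, cf. Yarotsky (2017). Higher moments were bounded for smoothed Pareto sets by Röglin and Teng (2009). Spielman and Yu (2026) proved an inverse quasi-polynomial lower bound for the probability of large growth in Gaussian elimination, likewise from an unlikely event in a block of logarithmic size.

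## Proof of the main theorem—additional results:

We first treat programs with sufficiently spread out rows. A long shadow path will force a pattern of many small multipliers or slacks, called a ladder (lemma 3), and ladders are improbable (lemma 2). The upper bounds are then reduced to this case. The lower bound is proved last.

Let $G$ be an $m\times(n+1)$ matrix, $m\ge n\ge2$, whose row $g_l=(a_l,b_l)$ stands for $a_l^Tx\le b_l$. For $N\ge\max(m,4)$, a random $G$ is called *$N$-regular* if its rows are independent and have densities $f_l$ with

$$\int f_l^*\le N,\quad\text{where } f_l^*(z):=\sup_{\|z'-z\|\le1/N}f_l(z'),\qquad \mathrm P(\|g_l\|>Ny)\le e^{-y}\quad(y\ge1). \tag{10}$$

**Theorem 3:**

*If $G$ is $N$-regular, $H$ is fixed, $h\ge1$ and $t\ge N^{Ch^4}$, then $\mathrm P(S\ge t)\le\exp(-c\ln^3t/\psi_h(N))$.*

Regularity is invariant under orthogonal maps, so let $H=\operatorname{span}(e_1,e_2)$. A *basis* is a set $B$ of $n$ indices for which the matrix $A_B$ with rows $a_l$, $l\in B$, is invertible. Its point $x^B$, slacks $y^B_l$ and multipliers $\lambda^B_l(\theta)$ are defined by

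$$x^B:=A_B^{-1}b_B,\qquad y_l^B:=b_l-a_l^Tx^B,\qquad\sum_{l\in B}\lambda_l^B(\theta)\,a_l=e_1+\theta e_2, \tag{11}$$

with $\lambda_l^B:=0$ for $l\notin B$.

A *minor* is a pair $(D,K)$ of disjoint index sets, and $|D|+|K|$ is its *depth*. The constraints in $D$ are *deleted*, and those in $K$ are *contracted*, that is, made into equations. All other indices are *free*. Let $\mathcal B(D,K)$ be the set of bases $B\supset K$ with $B\cap D=\emptyset$ such that

- $y_l^B>0$ for all free $l\notin B$, and
- for some $\theta$, called *admissible*, $\lambda_l^B(\theta)>0$ for all free $l\in B$.

Two operations on $G$ change neither $\mathcal B(D,K)$ nor the free slacks and free multipliers of its members:

(A) altering a deleted row;

(B) adding a multiple of a contracted row to another row.

For (B), note that the contracted row has slack zero and that only its own multiplier can change.

Almost surely all subdeterminants of $G$ are nonzero. Then every vertex has exactly $n$ tight constraints, and at most one of its multipliers vanishes for a given nonzero objective in $H$. A vertex counted by $S$ therefore has positive multipliers for some objective $\pm e_1+\theta e_2$. By reflection, it suffices to prove theorem 3 for $|\mathcal B(\emptyset,\emptyset)|$ in place of $S$.

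Call $G$ *$Z$-tame* if all its subdeterminants have absolute value in $[e^{-Z},e^Z]$.

**Lemma 1:**

*Let $G$ be $N$-regular and $L\ge2$. Except with probability $(m+1)e^{-L^3}$, all rows have norm at most $NL^3$ and $G$ is $(NL)^5$-tame.*

**Proof:**
The norm bound fails with probability at most $me^{-L^3}$. A ball of radius $1/N$ in $\mathbb R^{n+1}$ contains a cube of side $N^{-2}$, so (10) implies $f_l\le N^{2n+3}$.

Put $\eta:=\exp(-(NL)^3)$. Call a square submatrix bad if its absolute determinant is less than $\eta$ times that of the submatrix without its last row and column. The empty determinant is 1. Given all other entries, badness confines the corner entry to an interval of length $2\eta$. So the probability that the norm bound holds and some submatrix is bad is at most

$$2^{m+n+1}N^{2n+3}(2NL^3)^n\,2\eta\le e^{-L^3}.$$

In the remaining case all absolute subdeterminants lie between $\eta^{n+1}$ and $(NL^3)^{n+1}$. □

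Fix a *gap* $\gamma>0$. Let $i$ be a free index of $(D,K)$, and let $R$ be a set of $r$ other free indices. The pair $(i,R)$ is

- a *dual rung* if some $B\in\mathcal B(D,K)$ contains $R\cup\{i\}$ and, at one admissible $\theta$, satisfies $\lambda_l^B(\theta)\le e^{-\gamma}\lambda_i^B(\theta)$ for all $l\in R$;
- a *primal rung* if some $B\in\mathcal B(D,K)$ is disjoint from $R\cup\{i\}$ and satisfies $y_l^B\le e^{-\gamma}y_i^B$ for all $l\in R$.

For a sequence $(i_1,R_1),\dots,(i_k,R_k)$ with $|R_j|=r$, put

$$D_j:=D\cup\{i_1,\dots,i_{j-1}\},\qquad K_j:=K\cup\{i_1,\dots,i_{j-1}\}.$$

The sequence is a *$(k,r,\gamma)$-ladder* of $(D,K)$ if each $(i_j,R_j)$ is a dual rung of $(D_j,K)$, or if each $(i_j,R_j)$ is a primal rung of $(D,K_j)$. A ladder contains ladders with any smaller $k$ and $r$.

**Lemma 2:**

*Let $G$ be $N$-regular, and fix a minor $(D,K)$ of depth at most $d$. Let $L,r\ge2$, $\gamma\ge64\ln(NL)$ and $r\gamma\ge16L$. The probability that the following three statements all hold is at most $e^{-kr\gamma/4}$:*

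a) *all rows have norm at most $NL^3$;*

b) *$|\mathcal B(D',K')|\le e^{2L}$ for all minors of depth at most $d+k+r$;*

c) *$(D,K)$ has a $(k,r,\gamma)$-ladder of a prescribed type, dual or primal.*

**Proof:**
We may assume $k,r\le m$. Fix the $i_j$ and $R_j$, in one of at most $N^{2kr}$ ways. For $\tau_j\in\mathbb R^{R_j}$ define a row operation $T_j$ and a family $\mathcal F_j$ as follows.

- Dual type: $T_j$ adds $\sum_{l\in R_j}\tau_{jl}g_l$ to $g_{i_j}$, and $\mathcal F_j:=\mathcal B(D_j,K\cup R_j)$.
- Primal type: $T_j$ adds $\tau_{jl}g_{i_j}$ to $g_l$ for each $l\in R_j$, and $\mathcal F_j:=\mathcal B(D\cup R_j,K_j)$.

Let $\mathcal E_j$ be the set of matrices for which $(i_j,R_j)$ is a rung as required and $|\mathcal F_j|\le e^{2L}$. A basis witnessing this rung belongs to $\mathcal F_j$. By (A) and (B),

$$T_j\text{ preserves }\mathcal F_j,\text{ and it preserves membership in }\mathcal E_{j'}\text{ for every }j'>j. \tag{12}$$

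Let the $\tau_j$ be independent and uniform in $[-\eta,\eta]^r$, where $\eta:=1/(2N^4L^3)$. We claim that for every fixed matrix $G'$,

$$\mathrm P_{\tau_j}(T_jG'\in\mathcal E_j)\le\pi_0:=e^{2L}\big(2e^{-\gamma}/\eta\big)^{r-1}. \tag{13}$$

The family $\mathcal F_j$ does not depend on $\tau_j$. So we may assume $|\mathcal F_j|\le e^{2L}$ and treat each possible witness $B$ separately. Write $i=i_j$.

In the dual case $T_j$ keeps $\lambda_i$ and replaces $\lambda_l$ by $\lambda_l-\tau_{jl}\lambda_i$. Hence $\tau_j$ must lie within $e^{-\gamma}$, in the maximum norm, of one of the points $(\lambda_l(\theta)/\lambda_i(\theta))_{l\in R_j}$. All these points lie on one line, because the vectors $\lambda(\theta)$ span a space of dimension at most two.

In the primal case $y_l$ is replaced by $y_l+\tau_{jl}y_i$. Hence $\tau_j$ must lie within $e^{-\gamma}$ of the single point $(-y_l/y_i)_{l\in R_j}$, and so again of a fixed line.

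Condition on a coordinate of $\tau_j$ in which the direction of the line is largest in absolute value. Every other coordinate is then confined to an interval of length $4e^{-\gamma}$. This proves (13).

Put $\Phi:=T_1T_2\cdots T_k$, so that $T_k$ acts first, and $\mathcal E:=\bigcap_j\mathcal E_j$. By (12), $\Phi G'\in\mathcal E_j$ if and only if $T_j\cdots T_kG'\in\mathcal E_j$. Revealing $\tau_k,\dots,\tau_1$ in this order gives

$$\mathrm P_\tau(\Phi G'\in\mathcal E)\le\pi_0^k. \tag{14}$$

The map $\Phi$ preserves Lebesgue measure and changes only a fixed set of at most $kr$ rows. Suppose that $\Phi G'$ satisfies a). Undoing the $k$ operations moves each row by at most

$$NL^3\big((1+r\eta)^k-1\big)\le2kr\eta NL^3\le1/N.$$

So the density of $G$ at $\Phi G'$ is at most $F^*(G')$, where $F^*$ is the product of the $f_l^*$ over the changed rows and the $f_l$ over the others. Substituting $G=\Phi G'$ and averaging over $\tau$, we obtain

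$$\mathrm P\big(G\in\mathcal E\text{ and a)}\big)\le\int F^*(G')\,\mathrm P_\tau(\Phi G'\in\mathcal E)\,dG'\le N^{kr}\pi_0^k. \tag{15}$$

After summing over the indices, the logarithm of the bound is at most

$$k\big(2L-(r-1)\gamma+r\ln(4N^7L^3)\big)\le kr\gamma\big(\tfrac18-\tfrac12+\tfrac18\big).\qquad\square$$

The next lemma is deterministic.

**Lemma 3:**

*Let $G$ be $Z$-tame, $Z\ge1$, and let $N\ge\max(m,4)$. Let $2=q_1<\dots<q_{h+1}=N$ and $\gamma_j\ge4\ln(20NZ)$, and put*

$$\alpha_j:=\lceil\gamma_j/\ln q_{j+1}\rceil,\qquad\beta_j:=\lceil\gamma_jq_j\rceil,\qquad j=1,\dots,h. \tag{16}$$

*If for every $j$ the minor $(D,K)$ has neither an $(\alpha_j,\beta_j,\gamma_j)$-ladder nor a $(\beta_j,\alpha_j,\gamma_j)$-ladder, then*

$$\ln|\mathcal B(D,K)|\le30\sum_{j=1}^h\gamma_j. \tag{17}$$

**Proof:**
Assume $|\mathcal B(D,K)|\ge2$. We shrink this family to a single basis and add up the *losses*, that is, the decreases of the logarithm of its size.

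*Step 1: Equalizing the scales.* By Jacobi's identity the subdeterminants of $A_B^{-1}$ are, up to sign, quotients of subdeterminants of $A_B$. Their absolute values thus lie in $[e^{-2Z},e^{2Z}]$. Consequently the affine functions $\lambda_l^B(\theta)$, $l\in B$, have absolute slopes in this range. Their zeros have modulus at most $e^{4Z}$ and are at least $e^{-6Z}$ apart.

For $B\in\mathcal B(D,K)$ choose an admissible $\theta_B$ at distance $e^{-6Z}/2$ from an endpoint of the admissible interval. From now on write $\lambda^B:=\lambda^B(\theta_B)$. The positive free multipliers then lie in $[e^{-9Z},e^{9Z}]$. So do the positive free slacks, which are quotients of subdeterminants of $G$.

Let $\mu_r(B)$ be the $r$-th smallest positive free multiplier of $B$, and $\nu_r(B)$ its $r$-th smallest positive free slack. The value is $\infty$ if there are fewer than $r$, which does not depend on $B$. By pigeonholing, pass to a subfamily on which $\lfloor\ln\mu_r(B)\rfloor$ and $\lfloor\ln\nu_r(B)\rfloor$ are constant for each $r\in\{\alpha_j,\beta_j\mid j\le h\}$. The loss is at most $4h\ln(20Z)\le\sum\gamma_j$.

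Let $\mu_r,\nu_r$ be the minima over this subfamily. When they are finite,

$$\mu_r\le\mu_r(B)<e\mu_r,\qquad\nu_r\le\nu_r(B)<e\nu_r. \tag{18}$$

*Step 2: A potential.* Evaluating the objectives of two distinct bases on $x^B-x^{B'}$ gives

$$(\theta_B-\theta_{B'})(x^B_2-x^{B'}_2)=\sum_{l\text{ free}}\big(\lambda_l^By_l^{B'}+\lambda_l^{B'}y_l^B\big)>0. \tag{19}$$

Thus $\theta_B$ and $x_2^B$ order the bases in the same way. For a subfamily $Q$, let $\Delta(Q)$ be the product of the ranges of these two quantities on $Q$. Put

$$\Lambda_i:=\max_{B\in Q}\lambda_i^B,\qquad Y_i:=\max_{B\in Q}y_i^B,\qquad W(Q):=\max_{i\text{ free}}\Lambda_iY_i.$$

By (19), $W(Q)\le\Delta(Q)\le mW(Q)$. The potential $W$ cannot increase when $Q$ shrinks, and it is positive as long as $|Q|\ge2$.

Suppose $|Q|\ge M$, and take $M$ disjoint consecutive blocks of $\lfloor|Q|/M\rfloor$ bases. By the Cauchy–Schwarz inequality, their values of $\sqrt\Delta$ sum to at most $\sqrt{\Delta(Q)}$. Hence one block $Q'$ satisfies

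$$|Q'|\ge|Q|/(2M),\qquad W(Q')\le mW(Q)/M^2. \tag{20}$$

If $|Q|<M$, any single basis satisfies (20).

For each $j$ and each $(r^+,r^-)\in\{(\alpha_j,\beta_j),(\beta_j,\alpha_j)\}$ define the *window*

$$\big[\mu_{r^+}\nu_{r^-},\ e^{2\gamma_j+2}\mu_{r^+}\nu_{r^-}\big], \tag{21}$$

which is empty if the product is infinite.

*Step 3: Shrinking.* Repeat the following as long as $|Q|\ge2$.

If $W(Q)$ lies in a window with index $j$, apply (20) with $M=\lceil Ne^{\gamma_j+1}\rceil$. The loss is at most $2\gamma_j$, and $W$ falls below that window for good. All these moves together lose at most $4\sum\gamma_j$.

Otherwise choose $i$ with $\Lambda_iY_i=W(Q)$. Split $Q$ into the nonempty parts

$$Q^+:=\{B\in Q\mid i\in B\},\qquad Q^-:=\{B\in Q\mid i\notin B\}.$$

One part will be kept, so no index is used twice. Let $p\le1/2$ be the proportion of the smaller part, with ties broken arbitrarily. If $p\le1/N$, keep the larger part. This loses at most $2p$, and all such moves together lose at most $2\le\gamma_1$.

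If $p>1/N$, let $j$ be given by $1/q_{j+1}<p\le1/q_j$. Assign $\alpha_j$ to the smaller part and $\beta_j$ to the larger, and let $r^\pm$ be the number assigned to $Q^\pm$. Since $\Lambda_iY_i$ is outside the window (21), at least one of the following rules applies. Use the first that does.

1. If $\Lambda_i<\mu_{r^+}$, keep $Q^+$.
2. If $Y_i<\nu_{r^-}$, keep $Q^-$.
3. If $\Lambda_i>e^{\gamma_j+1}\mu_{r^+}$, keep $Q^-$.
4. If $Y_i>e^{\gamma_j+1}\nu_{r^-}$, keep $Q^+$.

*Step 4: Counting.* Fix $j$ and fix which of $Q^\pm$ is the smaller part, so that $r^+$ and $r^-$ are fixed. Let $B^*$ be the basis left at the end.

Every use of rule 1 gives a new free index $i\in B^*$ with $\lambda_i^{B^*}<\mu_{r^+}\le\mu_{r^+}(B^*)$. So rule 1 is used fewer than $r^+$ times. In the same way, rule 2 is used fewer than $r^-$ times.

At a use of rule 3, take $B\in Q$ with $\lambda_i^B=\Lambda_i$. By (18), its $r^+$ smallest positive free multipliers are below $e^{-\gamma_j}\lambda_i^B$. Moreover, $B$ avoids the indices of all earlier uses of rule 3, so it belongs to the minor in which these are deleted. Thus $r^-$ uses would give a dual $(r^-,r^+,\gamma_j)$-ladder.

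At a use of rule 4, take $B\in Q$ with $y_i^B=Y_i$. It has $r^-$ positive free slacks below $e^{-\gamma_j}y_i^B$, and it contains the indices of all earlier uses of rule 4. Thus $r^+$ uses would give a primal $(r^+,r^-,\gamma_j)$-ladder.

Both ladders are excluded, so $Q^\pm$ is kept at most $2r^\pm$ times. Adding the two possibilities for the smaller part, we find that at index $j$ the smaller part is kept at most $4\alpha_j$ times and the larger at most $4\beta_j$ times. The resulting loss is at most

$$4\alpha_j\ln q_{j+1}+8\beta_j/q_j\le24\gamma_j.$$

The sum of all losses gives (17). □

Lemma 2 needs a bound on the shadows of nearby minors. We obtain it by choosing an extremal minor.

**Proof of theorem 3:**
Put $\psi:=\psi_h(N)$, $q_1:=2$ and $q_{j+1}:=\min\{N,\exp(10\psi\sqrt{q_j})\}$. Stop at the first $h'$ with $q_{h'+1}=N$. As long as the minimum is not $N$, induction gives $\sqrt{q_{j+1}}\ge\psi_{h-j}(N)$. Hence $h'\le h$. Induction also gives $\sqrt{q_j}\ge j^6$ for $j\le h'$.

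Suppose $|\mathcal B(\emptyset,\emptyset)|\ge t$. Let $L$ be the largest integer for which some minor of depth at most $d:=L^2/\psi$ has $|\mathcal B(D,K)|\ge e^L$. It exists because $|\mathcal B(D,K)|\le2^m$, and $L\ge\lfloor\ln t\rfloor$. Since $2L$ does not have this property,

$$|\mathcal B(D',K')|<e^{2L}\quad\text{for all minors of depth at most }4d. \tag{22}$$

We bound the probability that a given value of $L$ occurs. We have $L\ge C_0h^4\ln N$ with $C_0$ as large as we wish, and in particular $d\ge L$. Put $\gamma_j:=L/(100j^2)$. Then $\gamma_j\ge\sqrt{C_0L\ln N}/100$ for $j\le h'$, and hence

$$\gamma_j\ge64\ln(NL),\qquad\alpha_j\gamma_j\ge\gamma_j^2/\ln N\ge16L. \tag{23}$$

Outside the exceptional event of lemma 1, lemma 3 applies with $Z=(NL)^5$. As $30\sum\gamma_j<L$, the extremal minor has one of the ladders named there.

Cut this ladder down by replacing $\beta_j$ with $\beta_j':=\min\{\beta_j,\lceil d\rceil\}$. Then $2\le\alpha_j\le\beta_j'$ and $\alpha_j+\beta_j'\le3d$. Furthermore,

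$$\alpha_j\beta_j'\gamma_j\ge\min\Big\{\frac{\gamma_j^3\sqrt{q_j}}{10\psi},\ 16Ld\Big\}\ge\frac{L^3}{10^7\psi}. \tag{24}$$

By (22) and (23), lemma 2 applies. There are at most $(2m+1)^d\le N^{2d}$ choices of the minor, and at most $4h$ choices of index, shape and type of the ladder. So the value $L$ has probability at most

$$(m+1)e^{-L^3}+4h\exp\Big(\frac{2L^2\ln N}{\psi}-\frac{L^3}{4\cdot10^7\psi}\Big)\le e^{-cL^3/\psi}.$$

Summation over $L\ge\lfloor\ln t\rfloor$ completes the proof. □

Rotationally symmetric rows need not have a density. After one suitable constraint is contracted, however, the remaining rows can be rescaled to have one.

**Lemma 4:**

*Let $n\ge3$, $0<\beta\le1$, and let $w$ be uniform on the unit sphere of $\mathbb R^n$. A suitable random positive multiple of $w+\beta e_n$ satisfies (10) for every $N\ge Cn$.*

**Proof:**
The ray from the origin in the unit direction $\omega$ leaves the unit ball centred at $\beta e_n$ at distance

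$$\rho(\omega)=\beta\omega_n+\kappa,\qquad\kappa:=\sqrt{1-\beta^2+\beta^2\omega_n^2}.$$

Here $\kappa$ is the cosine of the angle between the ray and the outer normal. Since $|\beta\omega_n|\le\kappa$, the function $\rho$ is 2-Lipschitz and $0\le\rho\le2\kappa$.

With respect to normalized surface measure $d\omega$, the direction of $w+\beta e_n$ has density $\rho^{n-1}/\kappa\le2\rho^{n-2}$. Computing the volume of the ball in polar coordinates gives $\int\rho^n\,d\omega=1$.

Give the vector an independent length with density proportional to $\varrho^{n-1}$ on $[1,2]$. Moving such a vector by $1/N$ changes its direction by at most $2/N$. Therefore, by the inequalities of Hölder and Minkowski,

$$\int f^*\le\frac{(2+1/N)^n}{2^n-1}\int2\Big(\rho+\frac4N\Big)^{n-2}d\omega\le\frac{2(2+1/N)^n}{2^n-1}\Big(1+\frac4N\Big)^{n-2}.$$

For $N\ge n$ this is bounded by an absolute constant. The tail condition is trivial. □

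**Proof of theorem 1 i):**
For $n=2$ we have $S\le m$, so let $n\ge3$. Condition on the norms and write the constraints as $w_l^Tx\le b_l$, with independent uniform unit vectors $w_l$ and fixed $b_l=1/\|a_l\|$.

Let $X_i$ be defined by the equation $w_i^Tx=b_i$ and by the constraints $l\ne i$ with $b_l\le b_i$. For a vertex counted by $S$, take an optimal basis, and in it an index $i$ with largest $b_i$. The vertex is then a vertex of $X_i$, and it is optimal there for the same objective.

Condition on $w_i$ and substitute $x=b_i(w_i+z)$ with $z\perp w_i$. Almost surely $H$ projects injectively onto a plane in $w_i^\perp$. Let $S_i$ be the quantity (2) for $X_i$ and this plane. Then $S\le\sum_iS_i$.

Writing $P$ for the projection onto $w_i^\perp$, the rows of $X_i$ are

$$\big(Pw_l,\ b_l/b_i-w_l^Tw_i\big). \tag{25}$$

They are independent and have the form of lemma 4, with $\beta=b_l/b_i$. Positive rescaling of rows does not change $X_i$. So $X_i$ is given by a $Cm$-regular matrix, or else has too few constraints to have a vertex. Apply theorem 3 to each $S_i$ at the level $t/m$. Since $\psi_h(Cm)\le C'\psi_h(m)$, a union bound gives (4). □

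**Proof of theorem 2:**
We verify (10) for $N=Cm/\sigma$. For vectors in $\mathbb R^\nu$, $\nu\ge2$,

$$\|\Gamma'-\Gamma\|\le\frac{2+\|\Gamma\|}{4\nu}\quad\text{implies}\quad\|\Gamma'\|^2\ge\Big(1-\frac1\nu\Big)\|\Gamma\|^2-1. \tag{26}$$

Hence the supremum of the standard normal density over these $\Gamma'$ has integral at most $2\sqrt e$ with respect to $\Gamma$. This settles the case in which $(a_i,b_i)$ is perturbed.

If $b_i=1$, write $a_i=\bar a_i+\sigma\Gamma$ and multiply the row by an independent $\zeta$, uniform on $[1,2]$. The density at $(\zeta a,\zeta)$ is $\zeta^{-n}$ times the density of $a_i$ at $a$. A displacement by $1/N$ changes $\zeta^{-n}$ by a bounded factor, and it changes $\Gamma$ by at most $(2+\|\Gamma\|)/(\sigma N)$. So (26) applies again.

In both cases the row has norm at most $2(2+\|\Gamma\|)$, which gives the tail condition. Theorem 3 yields (9). □

We turn to the lower bound. For $k\ge3$, the *model program* has the variables $z_0,\dots,z_k$ and reads

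$$\max\ \theta z_0+\sum_{j=1}^k4^{-j}z_j\qquad\text{subject to}\qquad z_j\pm2z_{j-1}\le1,\quad j=1,\dots,k. \tag{27}$$

Denote its $2k$ constraint vectors by $\hat a_l$ and its objective by $\hat v+\theta\hat u$.

**Lemma 5:**

*There are $2^{k-1}$ bases of (27), each with a parameter $|\theta|<1$, for which the nonbasic slacks are positive, the basic multipliers lie in $(0,2)$ and the vertex has norm at most $k$. These properties persist if all coefficients, right-hand sides and objective entries are changed by at most $2^{-Ck}$.*

**Proof:**
Choose signs $\delta_1,\dots,\delta_{k-1}$. Take both constraints for $j=k$, and the constraint $z_j+2\delta_jz_{j-1}\le1$ for each $j<k$. The vertex is given by

$$z_k=1,\qquad z_{k-1}=0,\qquad z_{j-1}=\delta_j(1-z_j)/2.$$

So for $j<k$ the number $z_j$ is a multiple of $2^{-k}$ in $(-1,1)$. The nonbasic slacks $2(1-z_j)$ are therefore at least $2^{-k}$.

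Put $\kappa_{k-1}:=1$ and $\kappa_j:=1-\delta_{j+1}\kappa_{j+1}/2$. These are multiples of $2^{-k}$ in $(0,2)$. Give the multiplier $4^{-j}\kappa_j$ to the chosen constraint $j<k$, and $4^{-k}/2$ to each of the last two. This represents the objective with $\theta=\delta_1\kappa_1/2$, and all multipliers lie in $[8^{-k},1]$.

The basis matrix is integral and nonsingular, with rows of norm $\sqrt5$. By Hadamard's inequality its inverse has norm $2^{O(k)}$. A perturbation of size $2^{-Ck}$ thus changes the vertex, the slacks and the multipliers by at most $2^{O(k)-Ck}$. □

Now assume the hypotheses of theorem 1 ii), and put $k:=\lceil\log_2t\rceil+5$. If $c$ is small, then $n$ is large, $k\le n/10$ and $m\le2^k$.

Condition on norms whose $3n$ largest differ by a factor of at most 2. After scaling, the constraints are $w_l^Tx\le b_l$ with independent uniform unit vectors $w_l$. All $b_l$ are at least 1, and at least $3n$ of them are at most 2. Call $2k$ of the latter constraints *new* and all other constraints *old*.

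Put $n':=n-k-1$ and $V:=\operatorname{span}(e_1,\dots,e_{n'})$. We write $P_V$ for the orthogonal projection onto $V$, and likewise for other subspaces. The next lemma finds a well-conditioned face of the old polyhedron in which to place the model.

**Lemma 6:**

*With probability at least $1/4$ there are a set $I$ of $n'$ old indices and a point $x^\circ\in V$ such that:*

a) *the constraints in $I$ are tight at $x^\circ$, and the other old constraints have slack at least $m^{-C}$;*

b) *the square matrix $M$ with columns $P_Vw_i$, $i\in I$, satisfies $\|M^{-1}\|\le m^C$, and all entries of $\lambda^\circ:=M^{-1}e_1$ are at least $m^{-C}$;*

c) *$\|\sum_{i\in I}w_i\|^2\le12n\ln m$.*

**Proof:**
Maximize $x_1$ over $x\in V$ subject to the old constraints. We first bound the optimal value.

Write $w_l=\Gamma_l/\|\Gamma_l\|$ with standard normal $\Gamma_l$, and select $2n$ old indices with $b_l\le2$. By Wendel (1962), $2n+1$ independent standard normal vectors in $V$ lie in a common half-space through the origin with probability $2^{-2n}\sum_{j<n'}\binom{2n}j\le1/2$. By rotational symmetry, $e_1$ therefore lies in the cone of the selected $P_V\Gamma_l$ with probability at least $1/2$.

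Shifting these vectors by $-e_1/(100m)$ changes their joint law by at most $0.01$ in total variation. If $e_1$ lies in the cone of the shifted vectors, rearranging gives

$$e_1=\sum_l\kappa_lP_V\Gamma_l,\qquad\kappa_l\ge0,\qquad\sum_l\kappa_l\le100m.$$

All $\|\Gamma_l\|$ are at most $m$ with probability at least $0.99$. So with probability at least $0.48$ the optimal value is at most $200m^2$.

In this case let $x^\circ$ be an optimal vertex. Almost surely its set $I$ of tight constraints is a basis. By duality, $0\le\lambda_i^\circ\le200m^2$.

The restricted program has independent rotationally symmetric rows, so (6) bounds its expected shadow size by $m^C$. The normal cones of its vertices cut arcs out of the unit circle of $\operatorname{span}(e_1,e_j)$, $2\le j\le n'$. The law of the endpoints of these arcs is rotation invariant. Hence an endpoint lies within the angle $\eta$ of $e_1$ with probability at most $\eta m^C$.

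Choose $\eta$ to be a sufficiently small fixed power of $1/m$. Except with probability $0.01$, the vertex $x^\circ$ then stays optimal for all objectives $e_1\pm\eta e_j$, $j\le n'$. This means

$$\eta\,|(M^{-1})_{ij}|\le\lambda_i^\circ\quad\text{for all }i,j. \tag{28}$$

Inequality (28) bounds $\|M^{-1}\|$. The columns of $M$ have norm at most 1, so the rows of $M^{-1}$ have norm at least 1. Thus (28) also gives $\lambda_i^\circ\ge\eta/\sqrt n$, and b) follows.

If $l\notin I$, then $x^\circ$ is the unique optimum of the restricted program without constraint $l$. That optimum is independent of $w_l$ and has norm at least 1. A coordinate of $w_l$ has density at most $\sqrt n$. So the probability that some old slack outside $I$ is below $m^{-3}$ is at most $m\sqrt n\,m^{-3}\le0.01$. This gives a).

Finally, $\mathrm E\exp(z^Tw_l)\le\exp(\|z\|^2/(2n))$. Averaging over $z=\Gamma/\sqrt2$, with $\Gamma$ standard normal, shows that $\mathrm E\exp(\|\sum_{i\in J}w_i\|^2/4)\le2^{n/2}$ for every fixed set $J$ of $n'$ indices. Hence the inequality in c) fails for some such set with probability at most $m^n2^{n/2}m^{-3n}\le0.01$. □

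**Proof of theorem 1 ii):**
Fix old constraints as in lemma 6. Identify $U:=\{w_i\mid i\in I\}^\perp$ isometrically with the space $\mathbb R^{k+1}$ of the model program, and label the model constraints by the new indices. By b), $\|x^\circ\|\le m^C$. Let $\varepsilon:=2^{-C_1k}$, where $C_1$ is large compared with the constants of lemmas 5 and 6.

*The new constraints.* We require of each new $w_l$ that

$$\|P_Uw_l-\varepsilon\hat a_l\|\le\varepsilon^3,\qquad|b_l-w_l^Tx^\circ-\varepsilon^2|\le\varepsilon^3. \tag{29}$$

Put $x':=x^\circ-P_Ux^\circ$. Since $w_i^Tx'=b_i\ge1$ for $i\in I$, part c) gives $\|x'\|\ge n'/\sqrt{12n\ln m}$.

Let $\zeta:=w_l^Tx'/\|x'\|$. The vector $\xi:=(P_Uw_l,\zeta)$ has a density proportional to $(1-\|\xi\|^2)^{(n-k-4)/2}$ on the unit ball of $\mathbb R^{k+2}$. The normalizing factor is at least $1/6$, because every unit ball has volume less than 6.

Condition (29) puts $P_Uw_l$ into a ball of radius $\varepsilon^3$, and then $\zeta$ into an interval of length $2\varepsilon^3/\|x'\|$. This set has volume at least $2^{-Ck^2}$. On it $|\zeta|\le3/\|x'\|$, and hence

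$$\|\xi\|^2\le200\ln m/n\le1/2.$$

The density there is at least $m^{-200}/6$. So (29) holds for all $2k$ new indices with probability at least $2^{-Ck^3}$.

*The plane.* Let $F:=\operatorname{span}(e_1)+V^\perp$, a fixed space of dimension $k+2$. Draw $u',v'$ uniformly from the ball of radius $1/\varepsilon$ in $F$, independently of each other and of the data. We may compute the law of $S$ with $H=\operatorname{span}(u',v')$.

The vector $v^\circ:=\sum_{i\in I}\lambda_i^\circ w_i$ satisfies $P_Vv^\circ=e_1$, so it lies in $F$. By b), we can subtract combinations of the $w_i$, $i\in I$, from $\hat u,\hat v\in U$ to obtain $\tilde u,\tilde v\in V^\perp$. Then $P_U\tilde u=\hat u$ and $P_U\tilde v=\hat v$, and $v^\circ,\tilde u,\tilde v$ have norm at most $m^C$. We require

$$\|v'-v^\circ-\varepsilon^2\tilde v\|\le\varepsilon^3,\qquad\|u'-\varepsilon^2\tilde u\|\le\varepsilon^3. \tag{30}$$

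This has probability $\varepsilon^{8(k+2)}\ge2^{-Ck^2}$.

*The vertices.* Assume (29) and (30), and substitute $x=x^\circ+\varepsilon z$ with $z\in U$. After division by $\varepsilon^2$, the new constraints are those of (27) up to errors $O(\varepsilon)$. Likewise,

$$\varepsilon^{-2}P_U(v'+\theta u')=\hat v+\theta\hat u+O(\varepsilon)\qquad\text{for }|\theta|<1.$$

Take one of the bases $J$ of lemma 5, with its parameter $\theta$, its perturbed vertex $z$ and its perturbed multipliers $\mu_l\in(0,2)$. By a), the point $x^\circ+\varepsilon z$ is a vertex of $X$ whose tight constraints are exactly $I\cup J$.

The vector $v'+\theta u'-\varepsilon\sum_{l\in J}\mu_lw_l$ is orthogonal to $U$. It therefore equals $\sum_{i\in I}\lambda_iw_i$ for some $\lambda$. Projection onto $V$ gives $M\lambda=e_1+O(k\varepsilon)$, and b) implies $\lambda>0$. So the vertex maximizes the nonzero objective $v'+\theta u'\in H$.

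Different bases $J$ give different vertices. Since $2^{k-1}\ge16t$, we have shown

$$\mathrm P(S\ge16t)\ge2^{-Ck^3}. \tag{31}$$

Finally let $H=\operatorname{span}(u,v)$, and condition on $H$ and $X$. If $S\ge16t$, some arc of length $\pi/4$ in the unit circle of $H$ meets at least $2t$ normal cones of vertices. The angle between $u$ and $v$ exceeds $\pi/2$ with probability $1/2$, and their joint law is invariant under rotations of $H$. So $\operatorname{cone}(u,v)$ contains this arc with probability at least $1/16$, and then $s_{u,v}\ge2t-1\ge t$. As $k=O(\ln t)$, (5) follows from (31). □
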